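\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Lo}{\mathcal{L}^{\mathrm{orth}}}

\title{Orthogonal Ranking of Treatment Effects: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a treatment is scarce, its allocation depends on who benefits more than whom. The \emph{Rank-Learner} of Arno et al.\ (2026) learns this ordering from observational data, and its main guarantee is that its pairwise loss is Neyman-orthogonal. The original proof differentiates the pseudo labels in each of three nuisance functions and then averages the resulting terms. In this paper, we derive the theorem from one identity for the conditional bias of the labels. The proof treats all nuisances together, differentiates neither the correction weight nor the inverse propensities, and assumes no property of the doubly robust score. It gives orthogonality at every scoring function. It also justifies the passage to the limit, for which finite second moments suffice and no uniform overlap is needed. An example shows that some integrability condition is unavoidable.
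\end{abstract}

\section{Introduction}

Many allocation decisions depend on treatment effects only through their order. Learning this order from observational data requires estimated outcome and propensity models, and the errors of these models can distort the ranking.

\textbf{Examples.} \emph{A clinic with few places in a rehabilitation program wants to offer them to the patients who would improve most. A retailer with a fixed number of vouchers wants to send them where they add the most sales. In both cases, past treatment decisions were selective, so the ranking inherits errors from the models that adjust for this selection.}

\citet{arno} address this problem with \emph{Rank-Learner}, which trains a pairwise ranker on corrected labels. Their main result (Theorem~5.1 there) says that the loss is Neyman-orthogonal: nuisance errors have no first-order effect on its gradient. They prove it by computing three cross-derivatives. Much of that work goes into derivatives of the correction weight and of the inverse propensities, all of which end up multiplied by a residual of mean zero.

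In this paper, we give a proof in which these terms never arise. Move all nuisances by a step $s$ and average the label given the covariates. Its bias is then exactly $s$ times a difference of two terms with the same limit. The loss is affine in the label, so this proves the theorem.

We make three \textbf{contributions}. \textbf{(1)}~We give a short, self-contained proof of the orthogonality theorem, whose only analytic tools are the mean value theorem and dominated convergence. \textbf{(2)}~We supply an explicit regularity condition that places no uniform bound on the propensity score, and we show that it cannot simply be dropped. \textbf{(3)}~We recover the population minimizers from the same identity.

\section{Related work}

Three lines of work are relevant: (i)~treatment effect ranking, (ii)~orthogonality proofs for pairwise losses, and (iii)~conditional bias calculations for other scores.

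\textbf{Treatment effect ranking.} The pairwise logistic loss goes back to \citet{burges}. \citet{kamran} and \citet{vanderschueren} study direct ranking by treatment effect. The orthogonal loss considered here and both theorems about it are due to \citet{arno}. Their correction uses the doubly robust score \citep{robins,kennedy}.

\textbf{Proofs for pairwise losses.} \citet[Appendix~C.4]{arno} differentiate under the expectation, one nuisance at a time, under regularity conditions that they leave unspecified. \citet[Appendix~A.4]{yang} give a more compact argument for an analogous loss in randomized trials with censoring. They also differentiate the label, including its weight, and they finish by invoking the previously established orthogonality of their pseudo outcome. Used in the present setting, that argument needs a separate proof of the corresponding fact for the doubly robust score.

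\textbf{Conditional bias calculations.} It is a standard idea in debiased learning that a weighted residual has mean zero at the true regression, whatever the weight \citep[e.g.,][]{riesz}. \citet[Section~3]{whitehouse} describe a class of orthogonal losses whose corrections have a conditional mean proportional to the regression error. For odds and risk ratios, \citet{ge} deduce orthogonality under uniform overlap from a second-order expansion of the conditional bias. Closest in technique is \citet[Appendix~J.4]{ma}. For a score used in agent evaluation with bounded verdicts, they compute the conditional mean along a nuisance path and take the limit of its difference quotient at each context. We use the same device and do not claim it as new. What we add is its application to the ranking loss, together with a bound that carries the pointwise limit to the population loss without uniform overlap or bounded outcomes.

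\textbf{Research gap.} The proofs for pairwise ranking losses that we know of compute derivatives that play no role in the conclusion, and they take the interchange of derivative and expectation as a regularity condition. Table~\ref{tab:proofs} lists the steps that our proof removes.

\begin{table}[h]
\centering
\small
\begin{tabular}{lcccc}
\toprule
Proof & Cases & Weight & Doubly robust score & Interchange \\
\midrule
\citet{arno} & 3 & differentiated & differentiated three times & assumed \\
\citet{yang} & 1 & differentiated & orthogonality cited & assumed \\
\midrule
This paper & 1 & only continuity used & one conditional mean & proved \\
\bottomrule
\end{tabular}
\caption{\textbf{Orthogonality proofs for pairwise ranking losses.} \emph{Cases}: separate nuisance calculations. \emph{Weight}: how the correction weight enters the cancellation. \emph{Interchange}: of the nuisance derivative and the expectation. The second row concerns the survival analogue of the loss.}
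\label{tab:proofs}
\end{table}

\section{Problem setup}

\textbf{Data.} An observation $W=(X,T,Y)$ consists of covariates $X\in\mathcal X$, a treatment $T\in\{0,1\}$, and a real outcome $Y$. The potential outcomes $Y(0)$ and $Y(1)$ have finite conditional means given $X$. Let $W'=(X',T',Y')$ be an independent copy of $W$. All functions are measurable, and for $f:\mathcal X\to\mathbb R$ we abbreviate
\[
\delta f=f(X)-f(X').
\]

\textbf{Identification.} The true nuisances are $\eta^0=(\mu_1^0,\mu_0^0,e^0)$, where $\mu_a^0(x)=\E[Y\mid X=x,T=a]$ and $e^0(x)=\mathbb P(T=1\mid X=x)$.

\begin{assumption}[Causal assumptions]\label{ass:causal}
(i)~$Y=Y(T)$. (ii)~$0<e^0(x)<1$ for all $x$. (iii)~For each $a\in\{0,1\}$, $Y(a)$ and $T$ are independent given $X$.
\end{assumption}

The conditional average treatment effect then equals $\tau^0=\mu_1^0-\mu_0^0$. A \emph{candidate nuisance} is a triple $\eta=(\mu_1,\mu_0,e)$ with $0<e<1$, and we write $\tau=\mu_1-\mu_0$.

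\textbf{Objective.} The aim is a scoring function $g:\mathcal X\to\mathbb R$ that orders individuals as $\tau^0$ does. Fix $\kappa>0$, let $\sigma$ be the logistic function, and put $F(z)=\sigma(z/\kappa)$. The soft target and the correction weight of \citet{arno} are
\[
t_\tau=F(\delta\tau),\qquad
\omega_\tau=\tfrac1\kappa\,t_\tau(1-t_\tau)=F'(\delta\tau).
\]
The function $F'$ is continuous, and $0<F'\le 1/(4\kappa)$. The doubly robust score is $\phi_\eta(W)=\tau(X)+R_\eta(W)$, with the weighted residual
\[
R_\eta(W)=\frac{T}{e(X)}\big(Y-\mu_1(X)\big)-\frac{1-T}{1-e(X)}\big(Y-\mu_0(X)\big).
\]
With $\ell(p,t)=-t\log p-(1-t)\log(1-p)$, their pseudo label and loss are
\begin{equation}\label{eq:loss}
\tilde t_\eta=t_\tau+\omega_\tau\big(R_\eta(W)-R_\eta(W')\big),
\qquad
\Lo(g,\eta)=\E\big[\ell\big(\sigma(\delta g),\tilde t_\eta\big)\big].
\end{equation}

\section{Background on orthogonal learning}

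\textbf{Neyman-orthogonality.} As in \citet{arno}, a nuisance direction is a difference $\Delta\eta=\eta-\eta^0=(\Delta\mu_1,\Delta\mu_0,\Delta e)$, where $\eta$ is a candidate. For $s\in[0,1]$, let $\eta_s=\eta^0+s\Delta\eta=(\mu_{1,s},\mu_{0,s},e_s)$ and $\tau_s=\mu_{1,s}-\mu_{0,s}$. For a direction $h:\mathcal X\to\mathbb R$, let $D_g\Lo(g,\eta)[h]$ be the derivative of $r\mapsto\Lo(g+rh,\eta)$ at $0$. The cross-derivative is
\begin{equation}\label{eq:cross}
D_\eta D_g\Lo(g,\eta^0)[h,\Delta\eta]
=\lim_{s\downarrow0}\frac{D_g\Lo(g,\eta_s)[h]-D_g\Lo(g,\eta^0)[h]}{s}.
\end{equation}
The loss is \emph{Neyman-orthogonal} if this vanishes in all directions when $g$ is a population minimizer. It is \emph{universally orthogonal} if this holds at every $g$ \citep{dml,foster}. The one-sided limit loses nothing: if $\eta_{-\epsilon}$ is also a candidate for some $\epsilon>0$, then the direction $-\epsilon\Delta\eta$ gives the limit from the left.

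\textbf{Regularity.} \citet{arno} assume that both derivatives can be moved inside the expectation. We prove the theorem under that hypothesis, and also under the following explicit one. Put
\[
M(x)=1+\sum_{a\in\{0,1\}}\Big(\E\big[\,|Y-\mu_a^0(x)|\;\big|\;X=x,T=a\big]+|\Delta\mu_a(x)|\Big),
\qquad \bar M=M(X)+M(X').
\]

\begin{assumption}[Integrability]\label{ass:int}
$\E\big[\bar M\,(|\delta g|+|\delta h|)\big]<\infty$.
\end{assumption}

By the Jensen and Cauchy--Schwarz inequalities, this holds whenever $Y(a)$, $\Delta\mu_a(X)$, $g(X)$, and $h(X)$ have finite second moments. If $g$ and $h$ are bounded, first moments suffice. Nothing further is asked of $e^0$ or $e$.

\section{Orthogonality of the ranking loss}

\textbf{Motivation.} Cross-entropy is affine in its label, and the prediction $\sigma(\delta g)$ is a function of the covariates. The nuisances therefore affect the loss only through the conditional bias
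\begin{equation}\label{eq:bias}
b_s=\E[\tilde t_{\eta_s}\mid X,X']-t_{\tau^0}.
\end{equation}
The first theorem below comes from $b_s=o(s)$, and the second from $b_0=0$.

\begin{theorem}[Neyman-orthogonality]\label{thm:orth}
Let Assumption~\ref{ass:causal} hold and let $\kappa>0$. Let $g$ be any scoring function and $h,\Delta\eta$ any directions. Suppose either that Assumption~\ref{ass:int} holds, or that both derivatives may be taken inside the expectation. Then
\[
D_\eta D_g\Lo(g,\eta^0)[h,\Delta\eta]=0.
\]
Thus $\Lo$ is universally orthogonal, and in particular Neyman-orthogonal, in $(\mu_1,\mu_0,e)$.
\end{theorem}

\emph{Proof.} Given in Appendix~\ref{app:orth}.

\medskip
For completeness, we also recover the second theorem of \citet{arno}, which shows that the loss targets the right ordering.

\begin{theorem}[Population minimizers]\label{thm:min}
Let Assumption~\ref{ass:causal} hold. Let $\mathcal G$ be a class of scoring functions that contains $\tau^0/\kappa$ and on which $\Lo(\cdot,\eta^0)$ is defined and finite. Then $g\in\mathcal G$ minimizes $\Lo(\cdot,\eta^0)$ over $\mathcal G$ if and only if $g(X)=\tau^0(X)/\kappa+c$ almost surely for some constant $c$.
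\end{theorem}

\emph{Proof.} Given in Appendix~\ref{app:min}.

\medskip
\textbf{Intuition of the proof.} Along the path $\eta_s$, the conditional mean of each residual carries an exact factor $s$. Dividing by $s$ removes this factor, and whatever multiplies it only has to converge. So it does not matter how fast the weight or the propensity changes. In the limit, the correction contributes minus the slope of $F$ times the error in $\delta\tau$, which offsets the drift of the soft target.

\textbf{Why positivity is enough.} After averaging, the propensity appears only in the ratios $e^0/e_s$ and $(1-e^0)/(1-e_s)$. Both are at most $2$ on the first half of the segment from $e^0$ to $e$, however close $e^0$ comes to $0$ or $1$. This covers logistic propensities with Gaussian covariates, as in the synthetic benchmark of \citet{arno}. Differentiating before averaging produces $1/(e^0)^2$ instead, and the resulting expectation need not exist (Appendix~\ref{app:overlap}).

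\textbf{Why integrability is needed.} Without any regularity condition, the statement is false. Appendix~\ref{app:sharp} gives an example with bounded $g$ and $h$ in which the loss is finite along the whole path but the cross-derivative at the minimizer is nonzero. There, $\Delta\mu_1(X)$ has finite moments of every order $p\in(0,1)$, so the first moment required above cannot be replaced by a lower one.

\section{Conclusion}

We proved the orthogonality of \emph{Rank-Learner} from one identity for the conditional bias of its labels. The proof needs no case distinction, no derivative of the correction weight or the propensity, and no earlier orthogonality result. It applies at every scoring function and under plain positivity. Like the original theorem, it concerns the population loss with unclipped labels and fixed $\kappa$.

\section*{Impact statement}

This work simplifies the analysis of an existing method and leaves the method unchanged. Orthogonality protects against small nuisance errors. It offers no protection against unmeasured confounding.

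\newpage
\appendix

\section{Proof of Neyman-orthogonality}\label{app:orth}

\begin{proof}[Proof of Theorem~\ref{thm:orth}]
\textbf{The bias identity.} Put
\[
q_s=\frac{e^0}{e_s}\,\Delta\mu_1-\frac{1-e^0}{1-e_s}\,\Delta\mu_0,
\qquad\text{so that}\qquad \tau_s=\tau^0+sq_0 .
\]
We have $\E[T(Y-\mu_{1,s}(X))\mid X]=-s\,e^0(X)\Delta\mu_1(X)$, and likewise in the control arm. Hence $\E[R_{\eta_s}(W)\mid X]=-s\,q_s(X)$. By the independence of $W$ and $W'$ and the mean value theorem, the bias in Eq.~\eqref{eq:bias} is
\begin{equation}\label{eq:key}
b_s=F(\delta\tau_s)-F(\delta\tau^0)-sF'(\delta\tau_s)\,\delta q_s
=s\,\big[F'(\xi_s)\,\delta q_0-F'(\delta\tau_s)\,\delta q_s\big]
\end{equation}
for some $\xi_s$ between $\delta\tau^0$ and $\delta\tau_s$. As $s\downarrow0$, both terms in the bracket tend to $F'(\delta\tau^0)\,\delta q_0$. So $b_0=0$, and $b_s/s\to0$ pointwise.

\textbf{Domination.} Suppose that Assumption~\ref{ass:int} holds, and let $0\le s\le\frac12$. Since $e_s=(1-s)e^0+se$ with $0<e<1$, both ratios in $q_s$ lie in $(0,2]$. Together with $0<F'\le1/(4\kappa)$, Eqs.~\eqref{eq:key} and~\eqref{eq:loss} give
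\begin{equation}\label{eq:dom}
|b_s|\le s\bar M/\kappa,
\qquad
\E\big[\,|\tilde t_{\eta_s}|\;\big|\;X,X'\big]\le1+\bar M/\kappa .
\end{equation}

\textbf{From the labels to the loss.} For all real $z$ and $t$, we have $\ell(\sigma(z),t)=\log(1+\exp z)-tz$. For $f=g+rh$, the second bound in Eq.~\eqref{eq:dom} makes the integrand of the loss integrable, and conditioning on $(X,X')$ gives
\begin{equation}\label{eq:split}
\Lo(f,\eta_s)=\E\big[\log(1+\exp\delta f)-t_{\tau^0}\,\delta f\big]-\E[b_s\,\delta f].
\end{equation}
The first term does not involve $s$. It is differentiable in $r$, because its integrand is smooth and $1$-Lipschitz in $\delta f$, and $\E|\delta h|<\infty$. The second term is affine in $r$. The quotient in Eq.~\eqref{eq:cross} therefore equals
\[
-\E\big[(b_s/s)\,\delta h\big].
\]
This tends to $0$ by dominated convergence, with envelope $\bar M|\delta h|/\kappa$.

\textbf{If the interchange is assumed.} In this case the bias identity alone suffices. The cross-derivative is by hypothesis $-\E[\delta h\;\partial_s\tilde t_{\eta_s}|_{s=0}]$. Given $(X,X')$, the label is a linear combination of $1,T,Y,TY,T',Y',T'Y'$ with coefficients differentiable in $s$. So $\partial_s$ commutes with the conditional mean, and $\E[\partial_s\tilde t_{\eta_s}|_{s=0}\mid X,X']=\lim_{s\downarrow0}b_s/s=0$.
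\end{proof}

\section{Population optima of the orthogonal loss}\label{app:min}

The argument is that of \citet[Appendix~D]{arno}, in our notation.

\begin{proof}[Proof of Theorem~\ref{thm:min}]
Since $b_0=0$, conditioning on $(X,X')$ gives
\[
\Lo(g,\eta^0)=\E\big[\log(1+\exp\delta g)-t_{\tau^0}\,\delta g\big].
\]
The map $z\mapsto\log(1+\exp z)-t_{\tau^0}z$ has the strictly increasing derivative $\sigma(z)-\sigma(\delta\tau^0/\kappa)$, so its unique minimizer is $\delta\tau^0/\kappa$. The function $\tau^0/\kappa\in\mathcal G$ attains this value for every pair. Hence $g$ is a minimizer if and only if $\delta(g-\tau^0/\kappa)=0$ almost surely. Since $X$ and $X'$ are independent copies, Fubini's theorem shows that this holds if and only if $g(X)-\tau^0(X)/\kappa$ is almost surely constant.
\end{proof}

\section{Role of the regularity conditions}

The two examples below are not used in the proofs. In both, $X$ is uniform on $(0,1)$, $\kappa=1$, and $Y(a)=aX+\varepsilon$, where $\varepsilon$ is standard normal and independent of $(X,T)$. We take the minimizer $g(x)=\tau^0(x)=x$ and the direction $h(x)=\mathbf 1\{x<\frac12\}$.

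\subsection{Differentiating first can fail under positivity}\label{app:overlap}

Let $e^0(x)=x$, $e=\frac12$, and $\Delta\mu_1=\Delta\mu_0=0$. Assumption~\ref{ass:int} holds, so the cross-derivative is zero. The derivative of the label at $s=0$ is $\omega_{\tau^0}(\psi(W)-\psi(W'))$, where
\[
\psi(W)=\big(X-\tfrac12\big)\,\varepsilon\left(\frac{T}{X^2}+\frac{1-T}{(1-X)^2}\right),
\qquad
\E\big[|\psi(W)|\;\big|\;X\big]=\frac{|X-\frac12|\;\E|\varepsilon|}{X(1-X)}.
\]
Thus $\E|\psi(W)|=\infty$. We also have $\omega_{\tau^0}\ge\sigma'(1)$, $\E[\psi(W')\mid W,X']=0$, and $\E[\,|\delta h|\mid W]=\frac12$. The conditional Jensen inequality gives
\[
\E\big|\omega_{\tau^0}\big(\psi(W)-\psi(W')\big)\,\delta h\big|
\ge\tfrac12\,\sigma'(1)\,\E|\psi(W)|=\infty .
\]
So Theorem~\ref{thm:orth} covers cases in which the derivative cannot be moved inside the expectation over $(W,W')$.

\subsection{Orthogonality can fail without integrability}\label{app:sharp}

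Let $e^0=e=\frac12$, $\Delta\mu_0=0$, and $\Delta\mu_1(x)=h(x)/x$. Write $Z=\Delta\mu_1(X)$ and $Z'=\Delta\mu_1(X')$. Then $\E Z^p<\infty$ for $0<p<1$, but $\E Z=\infty$.

\textbf{The loss is finite.} For $s\in[0,1]$, we have $|R_{\eta_s}(W)|\le2(|\varepsilon|+sZ)$ and $\omega_{\tau_s}\le\min\{1,\exp(1-s|Z-Z'|)\}$. Since $Z+Z'=|Z-Z'|+2\min\{Z,Z'\}$ and $y\exp(1-y)\le1$,
\[
\omega_{\tau_s}\,s(Z+Z')\le1+2\min\{Z,Z'\}\le1+2(XX')^{-1/2}.
\]
The right side is integrable, and hence so is $\tilde t_{\eta_s}$. As $g$ and $h$ are bounded, Eq.~\eqref{eq:split} remains valid, and the quotient in Eq.~\eqref{eq:cross} still equals $-\E[b_s\,\delta h]/s$.

\textbf{The cross-derivative is nonzero.} Put $G_d(y)=\sigma(d+y)-\sigma(d)-y\sigma'(d+y)$. For $X<\frac12\le X'$, Eq.~\eqref{eq:key} reads $b_s=G_{X-X'}(s/X)$. Both $b_s$ and $\delta h$ change sign when $X$ and $X'$ are swapped. Substituting $y=s/x$, we obtain
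\[
\frac{\E[b_s\,\delta h]}{s}=2\int_{1/2}^1\int_{2s}^\infty\frac{G_{s/y-x'}(y)}{y^2}\,dy\,dx'.
\]
For $|d|\le1$ and $y>0$, we have $|G_d(y)|\le\min\{y^2,2\}$, because $|\sigma''|\le1$ and $\sigma'(d+y)\le\exp(1-y)$. So dominated convergence applies to this double integral. Moreover, $G_d(y)/y^2$ is the derivative of $-(\sigma(d+y)-\sigma(d))/y$, so its integral over $(0,\infty)$ is $\sigma'(d)$. It follows that
\[
D_\eta D_g\Lo(g,\eta^0)[h,\Delta\eta]
=-2\int_{1/2}^1\sigma'(-x')\,dx'
=-2\big(\sigma(1)-\sigma(\tfrac12)\big)\ne0 .
\]

\end{document}
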